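# Robust Wald-type tests in GLM with Gaussian random design and o(n) covariates

Claude

*Autonomous unpublished manuscript*

## Abstract

We study inference on a fixed number of coefficients of a generalized linear model (GLM) with $k$ covariates and $n$ observations, when outliers may be placed arbitrarily in both the covariates and the response. The design is Gaussian with unknown mean and covariance. We show that every bounded continuous influence function of an associated fixed-dimensional model is attained by an estimator as soon as $k/n\to0$. To first order, the worst-case effect of the outliers is at most what that influence function predicts. No sparsity is assumed. A few summaries of the model must lie in a compact set, and the part of the linear predictor explained by the nuisance covariates must have variance bounded away from zero.

We obtain Wald-type tests with chi-square limits. We also obtain one-sided tests that come arbitrarily close to the fixed-dimensional maximin power under root-$n$ contamination, whenever that power exceeds the level. In the normal linear model this is impossible if $k/n$ has a limit in $(0,1)$. For the significance of one covariate with known dispersion, normality is needed only for that covariate given the others, under moment conditions on the rest. The procedures are not claimed to be computationally efficient.

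## 1 Introduction

A robust procedure is usually justified by its influence function. This function predicts the variance of the procedure at the model. It also predicts that a small proportion of outliers moves the estimate by at most that proportion times the supremum of the function. Both predictions are derived with the number of parameters held fixed, whereas regression is often used to adjust for many covariates. We ask how many covariates can be allowed before these predictions become unattainable.

We work with generalized linear models under random design. The observations are independent copies of $(X,Y)$, where $X\in\mathbb R^k$. Given $X=x$, the response has density

$$
f(y,\xi,\phi)=\exp\left\{\frac{y\vartheta(\xi)-b(\vartheta(\xi))}{a(\phi)}+c(y,\phi)\right\},\qquad \xi=\beta_0+x^T\beta. \tag{1}
$$

The link determines $\vartheta$. We assume that $\vartheta$ is twice continuously differentiable on $\mathbb R$, has a nonvanishing derivative, and takes values in the interior of the natural parameter space. The dispersion $\phi$ may be known or unknown.

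Basu et al. (2018) proposed Wald-type tests for this model, based on minimum density power divergence estimators. They derived chi-square limits and studied the level and power under contamination of order $n^{-1/2}$ at a fixed point, with $k$ fixed. They also asked for guarantees that go beyond the influence function. Related procedures are due to Künsch et al. (1989), Heritier and Ronchetti (1994) and Cantoni and Ronchetti (2001). The best possible power under such contamination is known in fixed dimension from Rieder (1978, 1994) and Wang (1981).

For growing dimension, the literature falls into two parts. The first gives limit laws when the covariates contain no outliers. It includes Huber (1973), Portnoy (1985) and Lei et al. (2018) for linear models, and Sur and Candès (2019) and Chen et al. (2024) for GLMs with Gaussian design. Xie et al. (2025) give root-$n$ confidence intervals in the linear model when only the noise is contaminated and $k^2/n$ is small.

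The second part allows outliers in the covariates, but bounds the error of the whole fit up to constants or logarithms. See Gao (2020), Baraud and Chen (2020) and Awasthi et al. (2022). Such bounds contain the term $\sqrt{k/n}$. A one-step correction leaves a remainder of order $k/n$, which is negligible for testing only if $k=o(\sqrt n)$. We know of no limit theory that permits arbitrary outlying covariates beyond this range.

The purpose of this paper is to reach $k=o(n)$. Let $X$ be Gaussian, and let $\kappa$ be a smooth function of a fixed number of coefficients. Let $\psi$ be a bounded continuous influence function for $\kappa$, with continuous bounds $-\gamma_-\le\psi\le\gamma_+$. Suppose that an adversary inspects the sample and adds $\epsilon n$ points. Under the compactness and signal-strength conditions of Section 3, we construct an estimator satisfying

$$
\widehat\kappa=\kappa+\frac1n\sum_{i=1}^n\psi(X_i,Y_i)+B+o_P(n^{-1/2}+\epsilon),\qquad -\epsilon\gamma_-\le B\le\epsilon\gamma_+, \tag{2}
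$$

as $k/n\to0$ and $\epsilon\to0$, uniformly over the added points (Theorem 9).

The main idea is to optimize a penalized one-step estimator over its starting value, and to use the optimal *value* as the statistic. This value responds to each observation as the influence function prescribes, whatever the dimension. It has a deterministic bias, which depends on only a few parameters and can be removed.

Several ingredients are borrowed.

- The penalty is a minimum distance criterion, as in Donoho and Liu (1988). It enters through a sup-convolution, as in Lasry and Lions (1986).
- Del Barrio and Loubes (2019) used the Efron–Stein inequality to linearize an optimal value in optimal transport.
- Koltchinskii et al. (2020) combined concentration with the removal of a low-dimensional bias in principal component analysis.
- The bias correction is a form of indirect inference (Gouriéroux et al., 1993; Kuk, 1995).
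- Section 6 draws its validity from a model for the tested covariate, as in Shah and Bühlmann (2019).

The paper is organized as follows. Section 2 studies the basic functional, and Section 3 proves (2). Section 4 introduces the Wald-type tests, and Section 5 treats their optimality. Section 6 allows non-Gaussian nuisance covariates, and Section 7 specializes to Poisson regression.

## 2 Properties of a Penalized One-step Functional

Throughout, $q$ is fixed and $k\ge q+1$. Constants and moduli do not depend on $k$, $n$ or the true parameter. All distributions live on $\mathbb R^k\times\mathcal Y$, where $\mathcal Y$ is the range of the response. We write $Qg=\int g\,dQ$, and $H_n$ for the empirical distribution of $n$ independent observations $O_i=(X_i,Y_i)$.

Let $\|Q-Q'\|$ be the supremum of $|Q(C)-Q'(C)|$ over the sets

$$
C=\{(x,y):l_1(x)\le0,\ \dots,\ l_{2q+2}(x)\le0,\ y\le y_0\},
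$$

where the $l_j$ are affine and $y_0\le\infty$. This distance is invariant under invertible affine maps of $x$. The class of sets has VC dimension $O(k)$. Hence, for a sample from any $H$,

$$
E\|H_n-H\|\le C\sqrt{k/n} \tag{3}
$$

(van der Vaart and Wellner, 1996, Theorems 2.6.7 and 2.14.1).

For each $k$, consider a model $\{H_\omega:\omega\in\Omega_k\}$. Each $\omega$ determines an affine map $w_\omega:\mathbb R^k\to\mathbb R^{q+1}$ and a point $\eta(\omega)$ in a fixed compact set $K$. Let $\kappa$ be continuous on $K$, and let $\psi$ be bounded and continuous on $\mathbb R^{q+1}\times\mathcal Y\times K$. Write

$$
\kappa(\omega)=\kappa(\eta(\omega)),\qquad \psi_\omega(x,y)=\psi(w_\omega(x),y;\eta(\omega)).
$$

Let $\gamma_\pm$ be continuous functions on $K$ with $-\gamma_-(\eta)\le\psi(\cdot\,;\eta)\le\gamma_+(\eta)$.

We use three conditions, in which $t=\|H_\omega-H_{\omega_0}\|$ and $c_0,C_0$ are positive constants.

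**(A1)** The laws of $(w_\omega(X),Y)$ under $H_\omega$, over all $\omega$ and $k$, are tight in $\mathbb R^{q+1}\times\mathcal Y$.

**(A2)** If $t\le c_0$, then $|\eta(\omega)-\eta(\omega_0)|+\|w_\omega-w_{\omega_0}\|_{L^2(H_{\omega_0})}\le C_0t$.

**(A3)** $|\kappa(\omega)+H_{\omega_0}\psi_\omega-\kappa(\omega_0)|\le C_0t^2$.

Taking $\omega=\omega_0$ in (A3) gives $H_\omega\psi_\omega=0$.

**Definition 1.** Fix $A\ge2(C_0+2c_0^{-2}\sup|\psi|+1)$. The penalized one-step functional is

$$
T(Q)=\sup_{\omega\in\Omega_k}\left\{\kappa(\omega)+Q\psi_\omega-A\|Q-H_\omega\|^2\right\}. \tag{4}
$$

In our applications the objective is jointly Borel in the data and $\omega$, so $T(H_n)$ is universally measurable. We write as if the supremum were attained. Otherwise one uses near-maximizers and lets the tolerance tend to zero.

A *modulus* is a bounded nondecreasing function $\rho$ with $\rho(s)\to0$ as $s\to0$.

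**Lemma 2.** *Under (A1)–(A3) there is a modulus $\rho$ with the following property. Let $Q$ and $Q'$ be within distance $s$ of $H_{\omega_0}$, and let $\widehat\omega$ attain $T(Q)$. Then*

$$
|\eta(\widehat\omega)-\eta(\omega_0)|+|Q'\psi_{\widehat\omega}|+Q'(\psi_{\widehat\omega}-\psi_{\omega_0})^2\le\rho(s), \tag{5}
$$

$$
T(Q)-T(Q')\le(Q-Q')\psi_{\widehat\omega}+\rho(s)\|Q-Q'\|. \tag{6}
$$

**Proof.** We first show that, uniformly over $t\le c_0$ and $\|Q-H_{\omega_0}\|\le s$,

$$
(Q-H_{\omega_0})\psi_\omega\to0\ \text{ as } s\to0,\qquad Q(\psi_\omega-\psi_{\omega_0})^2\to0\ \text{ as } s+t\to0. \tag{7}
$$

Take any sequence of such objects with $s\to0$, allowing $k$ to vary. By (A1) and (A2), the vector $(w_\omega,w_{\omega_0},Y)$ is tight under $H_{\omega_0}$. Its distribution functions under $Q$ and $H_{\omega_0}$ differ by at most $s$.

Along a subsequence, the two laws therefore have the same weak limit, and $\eta(\omega)$ and $\eta(\omega_0)$ converge. Since $\psi$ is bounded and continuous, the first assertion follows. If also $t\to0$, then (A2) shows that $w_\omega=w_{\omega_0}$ and $\eta(\omega)=\eta(\omega_0)$ in the limit. This gives the second assertion.

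Let $M(\omega)$ be the objective in (4). The triangle inequality gives $\|Q-H_\omega\|^2\ge t^2/2-s^2$. Thus, by (A3),

$$
M(\omega)-\kappa(\omega_0)\le C_0t^2+|(Q-H_{\omega_0})\psi_\omega|-At^2/2+As^2.
$$

The second term on the right is $o(1)$ as $s\to0$ when $t\le c_0$. Otherwise it is at most $2c_0^{-2}t^2\sup|\psi|$. By the choice of $A$,

$$
M(\omega)-\kappa(\omega_0)\le-t^2+o(1)
$$

uniformly in $\omega$. On the other hand, $M(\omega_0)-\kappa(\omega_0)=o(1)$ by (7). Hence $\|H_{\widehat\omega}-H_{\omega_0}\|=o(1)$, and (5) follows from (A2) and (7).

Finally, using $\widehat\omega$ as a candidate in $T(Q')$ gives

$$
T(Q)-T(Q')\le(Q-Q')\psi_{\widehat\omega}+A\|Q-Q'\|\left(\|Q-H_{\widehat\omega}\|+\|Q'-H_{\widehat\omega}\|\right).
$$

The last bracket is bounded and is $o(1)$. This proves (6). ∎

### 2.1 Asymptotic Properties

For a sample from $H_\omega$, define

$$
R_n=T(H_n)-H_n\psi_\omega,\qquad b_n(\omega)=E_\omega T(H_n)-\kappa(\omega).
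$$

The next result shows that $T(H_n)$ is asymptotically linear, apart from the deterministic bias $b_n$.

**Theorem 3.** *Under (A1)–(A3), as $k/n\to0$ and uniformly in $\omega$,*

$$
n\,\mathrm{Var}(R_n)\to0,\qquad n\,|b_{n+1}(\omega)-b_n(\omega)|\to0.
$$

**Proof.** Put $s=\|H_n-H_\omega\|+1/n$. By (3), $E\rho(s)\to0$ and $E\rho(s)^2\to0$. Let $\widehat\omega$ attain $T(H_n)$, and put $\varphi=\psi_{\widehat\omega}-\psi_\omega$.

Let $R_n^{(i)}$ be obtained by replacing $O_i$ with an independent copy $O_i'$. By (6),

$$
n(R_n-R_n^{(i)})\le\varphi(O_i)-\varphi(O_i')+\rho(s).
$$

The function $\varphi$ does not depend on $O_i'$. Taking expectations over the copies and using (5), we get

$$
n\sum_{i=1}^nE'(R_n-R_n^{(i)})_+^2\le3\left\{H_n\varphi^2+H_\omega\varphi^2+\rho(s)^2\right\}\le6\rho(s)+3\rho(s)^2.
$$

The Efron–Stein inequality states that $\mathrm{Var}(R_n)\le\sum_iE(R_n-R_n^{(i)})_+^2$ (Boucheron et al., 2013, Theorem 3.1). This proves the first assertion.

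For the second, (6) gives

$$
(n+1)\{T(H_n)-T(H_{n+1})\}\le H_n\psi_{\widehat\omega}-\psi_{\widehat\omega}(O_{n+1})+\rho(s).
$$

By (5), the expectation of the right side over $O_{n+1}$ is at most $3\rho(s)$. Thus $b_n-b_{n+1}\le o(1/n)$.

Conversely, apply (6) with $Q=H_{n+1}$ and with $Q'$ equal to each leave-one-out empirical distribution in turn. These distributions average to $H_{n+1}$, so the terms $(Q-Q')\psi_{\widehat\omega}$ average to zero. Taking expectations gives $b_{n+1}-b_n\le o(1/n)$. ∎

### 2.2 Robustness Properties: Arbitrary Outliers

Suppose that $n_+$ arbitrary points are added to the sample and $n_-$ of its points are deleted. Both choices may depend on the sample. Let $Q$ be the resulting empirical distribution, and put

$$
N=n+n_+-n_-,\qquad \epsilon_\pm=n_\pm/n,\qquad \epsilon=\epsilon_++\epsilon_-.
$$

The displacement predicted by the influence function lies in the interval

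$$
I(\eta)=\left[-\epsilon_+\gamma_-(\eta)-\epsilon_-\gamma_+(\eta),\ \ \epsilon_+\gamma_+(\eta)+\epsilon_-\gamma_-(\eta)\right].
$$

**Theorem 4.** *Under (A1)–(A3) there is a modulus $\rho_1$ such that, for every sample, every $\omega$ and every contamination with $\epsilon\le1/2$,*

$$
\mathrm{dist}\big(T(Q)-T(H_n),\,I(\eta(\omega))\big)\le\epsilon\,\rho_1\big(\|H_n-H_\omega\|+\epsilon\big).
$$

**Proof.** Let $Q_+$ and $Q_-$ be the empirical distributions of the added and deleted points. Then

$$
Q-H_n=\frac nN\left\{\epsilon_+(Q_+-H_n)-\epsilon_-(Q_--H_n)\right\}.
$$

In particular, $\|Q-H_n\|\le2\epsilon$. Let $\widehat\omega$ attain $T(Q)$, and put $\widehat\eta=\eta(\widehat\omega)$ and $s=\|H_n-H_\omega\|+2\epsilon$. By (5) and (6),

$$
T(Q)-T(H_n)\le\frac nN\left\{\epsilon_+\gamma_+(\widehat\eta)+\epsilon_-\gamma_-(\widehat\eta)+\epsilon\rho(s)\right\}+2\epsilon\rho(s).
$$

Here $|n/N-1|\le2\epsilon$ and $|\widehat\eta-\eta(\omega)|\le\rho(s)$. Uniform continuity of $\gamma_\pm$ gives the upper bound. The lower bound follows in the same way from a maximizer for $H_n$. ∎

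## 3 The Estimator under Gaussian Random Design

### 3.1 The Reduced Model

Let $X\sim N_k(\mu,\Gamma)$, with $\mu$ and the positive definite matrix $\Gamma$ unknown, and put $\omega=(\mu,\Gamma,\beta_0,\beta,\phi)$. Split $X$ into the $q$ covariates of interest $X_1$ and the nuisance covariates $X_2$. Let $\theta$ be the coefficient vector of $X_1$. A fixed number of linear combinations of $\beta$ can be put in this form by a change of coordinates.

Define $U=X_1-E[X_1\mid X_2]$ and $S=\mathrm{Cov}(U)$. Write $E[\xi\mid X_2]=a+\tau V$, where $V$ is standard normal and $\tau\ge0$. Then

$$
\xi=a+\theta^TU+\tau V.
$$

Set

$$
w_\omega(X)=(U,V),\qquad \eta=(\theta,a,\tau,S,\phi),
$$

omitting $\phi$ when it is known.

We fix a compact convex set $K$ on which $\tau>0$, $S$ is positive definite and $\phi>0$. We take $\Omega_k=\{\omega:\eta(\omega)\in K\}$. There is no restriction on the mean or covariance of $X_2$, or on the regression of $X_1$ on $X_2$.

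We assume the following regularity of the joint density $h_\omega$.

**(R)** For each fixed number of covariates, the model is identifiable. The map $\omega\mapsto h_\omega$ is twice continuously differentiable in $L^1$, and $\omega\mapsto h_\omega^{1/2}$ is continuously differentiable in $L^2$. The score is jointly continuous in the observation and the parameter, and the information matrix is nonsingular.

This holds for normal linear, logistic and probit regression, and for Poisson and gamma regression with logarithmic link. In these cases, the conditional moments of the derivatives of $\log f$ grow at most exponentially in $|\xi|$.

The invertible maps

$$
(x_1,x_2)\mapsto(x_1+B_1x_2+c_1,\ B_2x_2+c_2) \tag{8}
$$

carry the model into itself and leave $\eta$ and $w_\omega(X)$ unchanged. Every $\omega$ can be carried to the *standard point* $\omega_k(\eta)$, given by

$$
\mu=0,\qquad \Gamma=\mathrm{diag}(S,I),\qquad \beta_0=a,\qquad \beta=(\theta^T,\tau,0,\dots,0)^T.
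$$

The *reduced model* is the model with $k=q+1$ and all its parameters unknown. At its standard point, $w_\omega(x)=x$. Let $E_\eta$ and $\dot\ell$ denote expectation and the score at that point. Let $\dot\kappa$ be the row gradient of $\omega\mapsto\kappa(\eta(\omega))$ there.

**Definition 5.** Let $\kappa$ be twice continuously differentiable near $K$. A bounded continuous function $\psi$ is an *influence function* for $\kappa$ if

$$
E_\eta\psi=0,\qquad E_\eta[\psi\dot\ell^T]=\dot\kappa\qquad\text{for all }\eta\in K.
$$

These are the usual conditions of Hampel et al. (1986), and they involve only $q+1$ covariates. Such functions always exist. With $g=\dot\ell/(1+|\dot\ell|)$, the function

$$
\chi=(E_\eta[g\dot\ell^T])^{-1}(g-E_\eta g) \tag{9}
$$

is bounded, continuous and centered, and satisfies $E_\eta[\chi\dot\ell^T]=I$. Hence $\dot\kappa\chi$ is an influence function for $\kappa$.

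**Lemma 6.** *Under (R), conditions (A1)–(A3) hold for every influence function.*

**Proof.** The law of $(U,V,Y)$ depends only on $\eta\in K$, and does so continuously. This gives (A1).

*Reduction of the dimension.* Fix $\omega$ and $\omega_0$. By (8) we may take $\omega$ standard. Consider the index $V$ under $\omega$, the index $V$ under $\omega_0$, and the $q$ components of $E_{\omega_0}[X_1\mid X_2]$. These are $q+2$ affine functions of $x_2$.

After a rotation of $x_2$ that fixes its first coordinate, they involve only its first $q+2$ coordinates. Discard the other coordinates, if any. Both distributions remain in the model, with the same $\eta$ and the same $w$, and their distance $t$ does not increase. We may therefore assume that $k\le2q+2$ and that $\omega$ lies in the compact set of standard points.

*Identification.* We claim that $|\omega_0-\omega|\le Ct$ for small $t$. If not, there is a sequence along which $t\to0$, $t/|\omega_0-\omega|\to0$ and $\omega\to\omega^*$.

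The Gaussian design laws under $\omega_0$ converge weakly, so their means and covariances converge to those of $\omega^*$. Since

$$
\beta^T\Gamma\beta=\theta^TS\theta+\tau^2,\qquad \beta_0+\beta^T\mu=a,
$$

the remaining components of $\omega_0$ are bounded. Identifiability then gives $\omega_0\to\omega^*$.

Pass to a subsequence along which $(\omega_0-\omega)/|\omega_0-\omega|$ tends to a unit vector $e$. By differentiability in $L^1$, the score at $\omega^*$ in the direction $e$ integrates to zero over every lower orthant. It therefore vanishes almost surely, which contradicts (R). This proves the claim.

Condition (A2) follows, because $\eta$ and the coefficients of $w_\omega$ are smooth in $\omega$ when $\tau>0$.

*The remainder.* Keep $\omega$ fixed and consider

$$
F(\omega')=\kappa(\omega)+H_{\omega'}\psi_\omega-\kappa(\omega').
$$

We have $F(\omega)=0$. By Definition 5, the derivatives of $F$ at $\omega$ vanish in the directions of the reduced model.

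The other directions involve the covariates $X'$ that are absent from the reduced model. Their scores are linear in $X'$ or in $X'X'^T-I$, and so have conditional mean zero given $(U,V,Y)$. The derivative of $\eta$ also vanishes in these directions. This follows from the two identities above and from $S=\Gamma_{11}-\Gamma_{12}\Gamma_{22}^{-1}\Gamma_{21}$.

Thus $\nabla F(\omega)=0$. By (R) and the boundedness of $\psi$, the second derivatives of $F$ are uniformly bounded near the standard points. Hence $|F(\omega_0)|\le Ct^2$ for small $t$. For other $t$ the bound holds because $F$ is bounded. ∎

### 3.2 Removal of the Bias

The functional $T$ is invariant under (8). Consequently $b_n(\omega)$ depends on $\omega$ only through $\eta$, and we write it as $b_n(\eta)$. For given $k$ and $n$ it is a known continuous function on $K$.

**Lemma 7.** *Under (R), the Lipschitz constant of $b_n$ on $K$ tends to zero as $k/n\to0$.*

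**Proof.** Join $\eta$ and $\eta'$ by the segment $\eta_s$, $0\le s\le1$, and sample from $\omega_k(\eta_s)$. Only the law of the response and the first $q+1$ covariates depends on $s$. The score $\dot\ell_s$ of this path therefore has variance at most $C|\eta-\eta'|^2$, whatever the value of $k$.

Since $T$ is bounded,

$$
\frac d{ds}E_sT(H_n)=E_s\Big[T(H_n)\sum_i\dot\ell_s(O_i)\Big]
=E_s[\psi\dot\ell_s]+\mathrm{Cov}_s\Big(R_n,\sum_i\dot\ell_s(O_i)\Big).
$$

The first term is $d\kappa(\eta_s)/ds$. By the Cauchy–Schwarz inequality and Theorem 3, the second is $o(1)|\eta-\eta'|$. Integration over $s$ completes the proof. ∎

**Definition 8.** Apply Definition 1 to each coordinate of $\eta$, with the influence functions obtained from (9). Call the resulting vectors of functionals and biases $\boldsymbol T$ and $\boldsymbol b_N$. For an observed empirical distribution $Q$ of size $N$, define

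$$
\widetilde\eta\in\arg\min_{\eta\in K}|\boldsymbol T(Q)-\eta-\boldsymbol b_N(\eta)|,\qquad
\widehat\kappa=T(Q)-b_N(\widetilde\eta).
$$

The estimator does not use the number of outliers.

**Theorem 9.** *Assume the Gaussian model of Section 3.1 and (R), and let $\psi$ be an influence function for $\kappa$. For every $\delta>0$ there are $c,C>0$ such that the following holds whenever $k\le cn$ and $\omega\in\Omega_k$. With probability at least $1-\delta$, simultaneously for all contaminations with $\epsilon\le c$,*

$$
\mathrm{dist}\Big(\widehat\kappa-\kappa(\eta)-\frac1n\sum_{i=1}^n\psi_\omega(O_i),\ I(\eta)\Big)\le\delta\,(n^{-1/2}+\epsilon), \tag{10}
$$

*and $|\widetilde\eta-\eta|\le C(n^{-1/2}+\epsilon)$.*

**Proof.** Let $c\to0$. The terms $o_P(1)$ and $O_P(1)$ below depend only on the uncontaminated sample, and are uniform in $\omega$.

Theorem 3 gives

$$
T(H_n)=\kappa(\eta)+b_n(\eta)+H_n\psi_\omega+o_P(1)n^{-1/2}.
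$$

Summing its second assertion over the sample sizes between $n$ and $N$ gives $|b_N(\eta)-b_n(\eta)|\le o(1)\epsilon$. With Theorem 4 and (3), we obtain

$$
\mathrm{dist}\big(T(Q)-\kappa(\eta)-b_N(\eta)-H_n\psi_\omega,\ I(\eta)\big)\le o_P(1)(n^{-1/2}+\epsilon). \tag{11}
$$

Apply (11) to the coordinates of $\eta$. This yields

$$
|\boldsymbol T(Q)-\eta-\boldsymbol b_N(\eta)|\le O_P(1)(n^{-1/2}+\epsilon).
$$

For small $c$, Lemma 7 shows that $\boldsymbol b_N$ has Lipschitz constant at most $1/2$. By the definition of $\widetilde\eta$,

$$
\tfrac12|\widetilde\eta-\eta|\le|\widetilde\eta+\boldsymbol b_N(\widetilde\eta)-\eta-\boldsymbol b_N(\eta)|\le2|\boldsymbol T(Q)-\eta-\boldsymbol b_N(\eta)|.
$$

This proves the bound on $\widetilde\eta$. A second use of Lemma 7 gives

$$
|b_N(\widetilde\eta)-b_N(\eta)|\le o_P(1)(n^{-1/2}+\epsilon).
$$

Substitution in (11) proves (10). ∎

## 4 Wald-type Test Statistics for General Composite Hypothesis

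Consider the problem

$$
H_0:\boldsymbol m(\eta)=\boldsymbol 0\qquad\text{versus}\qquad H_1:\boldsymbol m(\eta)\ne\boldsymbol 0.
$$

Here $\boldsymbol m$ takes values in $\mathbb R^r$, is twice continuously differentiable, and has derivative of rank $r$ on $K$. Linear hypotheses on $\theta$ and hypotheses on $\phi$ are examples.

Let $\boldsymbol\psi$ be a vector of influence functions for $\boldsymbol m$. The matrix $\Sigma(\eta)=E_\eta[\boldsymbol\psi\boldsymbol\psi^T]$ is continuous. It is nonsingular because $E_\eta[\boldsymbol\psi\dot\ell^T]$ has rank $r$. Let $\gamma(\eta)$ be a continuous upper bound for $\sup(\boldsymbol\psi^T\Sigma^{-1}\boldsymbol\psi)^{1/2}$, the self-standardized gross-error sensitivity.

**Definition 10.** For a unit vector $e\in\mathbb R^r$, let $\widehat\kappa_e$ be the estimator of $e^T\boldsymbol m(\eta)$ with influence function $e^T\boldsymbol\psi$. For a finite set $\mathcal N$ of unit vectors, the Wald-type test statistic is

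$$
W_N=N\max_{e\in\mathcal N}\frac{\widehat\kappa_e^{\,2}}{e^T\Sigma(\widetilde\eta)e}.
$$

If $\widehat\kappa_e$ were linear in $e$, the maximum over the whole sphere would be the usual quadratic form. Estimating each direction separately preserves the constant $\gamma$. For $r=1$, one direction suffices.

We call the data *$\varepsilon$-contaminated* if they consist of $n$ model observations and at most $(\varepsilon+o_P(1))\sqrt n$ arbitrary further points. The number $n$ may be random, provided that the model observations are independent with law $H_\omega$ given $n$. This includes samples of size $N$ from

$$
(1-\varepsilon/\sqrt N)H_\omega+(\varepsilon/\sqrt N)\widetilde H_N
$$

for any sequence $\widetilde H_N$. In particular, it includes the point contaminations of Basu et al. (2018).

**Theorem 11.** *In the setting of Theorem 9, let $k/N\to0$, and let $\mathcal N$ become dense in the sphere sufficiently slowly. Suppose that $\eta_N\to\eta_0$ and $\sqrt N\boldsymbol m(\eta_N)\to\boldsymbol d$. For $\varepsilon$-contaminated data,*

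$$
\left|W_N^{1/2}-|Z_N|\right|\le\varepsilon\gamma(\eta_0)+o_P(1),
$$

*where $Z_N$ converges in law to $N_r(\Sigma(\eta_0)^{-1/2}\boldsymbol d,I)$.*

**Proof.** Let $\mathcal N_j$ be a finite $1/j$-net of the sphere. For $e^T\boldsymbol\psi$ we may take $\gamma_\pm=\gamma\,(e^T\Sigma e)^{1/2}$. By Theorem 9 and a union bound, there is $c_j$ for which (10) holds with $\delta=1/j$ simultaneously on $\mathcal N_j$, with probability at least $1-1/j$.

Take $\mathcal N=\mathcal N_j$, where $j\to\infty$ so slowly that $k/N+N^{-1/4}\le c_j/2$. Write $\Sigma=\Sigma(\eta_0)$ and put

$$
Z_N=\Sigma^{-1/2}\left(\boldsymbol d+\sqrt n\,H_n\boldsymbol\psi_\omega\right).
$$

The central limit theorem for bounded arrays gives its limit law. Uniformly on $\mathcal N$,

$$
\left|\sqrt N\widehat\kappa_e-e^T\Sigma^{1/2}Z_N\right|\le\varepsilon\gamma(\eta_0)(e^T\Sigma e)^{1/2}+o_P(1).
$$

Moreover, $\widetilde\eta\to\eta_0$ in probability, and

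$$
\max_{e\in\mathcal N}\frac{|e^T\Sigma^{1/2}Z_N|}{(e^T\Sigma e)^{1/2}}=|Z_N|+o_P(1).
$$

The result follows. ∎

Let $\chi^2_{r,\alpha_0}$ be the upper $\alpha_0$ point of the $\chi_r^2$ distribution. The next statement is immediate.

**Corollary 12.** *Under the assumptions of Theorem 11, put $\lambda=\boldsymbol d^T\Sigma(\eta_0)^{-1}\boldsymbol d$.*

1. *With $o(\sqrt N)$ outliers, $W_N$ converges in law to the noncentral $\chi_r^2(\lambda)$. Under $H_0$ the limit is $\chi_r^2$.*
2. *For $\varepsilon$-contaminated data, the test that rejects when*
$$
W_N^{1/2}>(\chi^2_{r,\alpha_0})^{1/2}+\varepsilon\gamma(\widetilde\eta)
$$
*has asymptotic level at most $\alpha_0$. Its asymptotic power is at least*
$$
P\left\{\chi_r^2(\lambda)^{1/2}>(\chi^2_{r,\alpha_0})^{1/2}+2\varepsilon\gamma(\eta_0)\right\}.
$$

Since these statements hold along all sequences and $K$ is compact, the level is controlled uniformly over the null hypothesis and the contamination.

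## 5 Level and Power Robustness

### 5.1 The Best Attainable Power

We now test $\kappa=0$ against $\sqrt N\kappa\to d>0$, for a scalar $\kappa$ with nonvanishing gradient. Let $K_0=\{\eta\in K:\kappa(\eta)=0\}$.

In the reduced model at $\eta$, let $\mathcal D_\eta$ be the convex set of functions

$$
\nu^T\dot\ell+\varepsilon(p_1-p_0),\qquad \dot\kappa\nu=d,
$$

where $p_0$ and $p_1$ are bounded probability densities with respect to the model distribution. Define

$$
\Delta(\eta)=\inf_{g\in\mathcal D_\eta}(E_\eta g^2)^{1/2}.
$$

Let $\Phi$ be the standard normal distribution function, and let $z_{\alpha_0}$ be its upper $\alpha_0$ point.

Part (i) below, and the projection argument in the proof, belong to the fixed-dimensional theory of Rieder (1994). The new assertion is that the bound can be approached when $k=o(N)$.

**Theorem 13.** *Assume the setting of Theorem 9, and let $0<\delta<1$.*

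*(i) Let $\eta_0\in K_0$ be interior to $K$. Consider any sequence of tests with asymptotic level at most $\alpha_0$ for all $\varepsilon$-contaminated null data. There are $\varepsilon$-contaminated alternatives, with $\eta_N\to\eta_0$ and $\sqrt N\kappa(\eta_N)\to d$, along which its limiting power is at most*

$$
\Phi(\Delta(\eta_0)+\delta-z_{\alpha_0}).
$$

*This holds for every sequence $k\ge q+1$.*

*(ii) Suppose that $\Delta>0$ on $K_0$ and $k/N\to0$. There is an influence function $\psi$, with variance $\sigma^2(\eta)$, for which the test*

$$
\sqrt N\widehat\kappa>z_{\alpha_0}\sigma(\widetilde\eta)+\varepsilon\gamma_+(\widetilde\eta) \tag{12}
$$

*has asymptotic level at most $\alpha_0$ for all $\varepsilon$-contaminated null data. For every $\eta_0\in K_0$ and all alternatives as in (i), its limiting power is at least*

$$
\Phi\big((1-\delta)\Delta(\eta_0)-z_{\alpha_0}\big).
$$

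**Proof.** (i) Choose $g=\nu^T\dot\ell+\varepsilon(p_1-p_0)$ in $\mathcal D_{\eta_0}$ with norm at most $\Delta(\eta_0)+\delta$. In the reduced model, put $\omega_0=\omega_{q+1}(\eta_0)$ and $\omega_N=\omega_0+\nu/\sqrt N$. Consider the densities

$$
h_{\omega_0}\left\{1+\frac\varepsilon{\sqrt N}(p_0-1)\right\},\qquad
h_{\omega_N}\left\{1+\frac\varepsilon{\sqrt N}\left(\frac{p_1}{H_{\omega_N}p_1}-1\right)\right\}.
$$

Append independent standard normal covariates to both, so that there are $k$ covariates. These give $\varepsilon$-contaminated null and alternative data.

Both paths are differentiable in quadratic mean, and their scores differ by $g$. By local asymptotic normality (van der Vaart, 1998, Lemma 25.14), their log-likelihood ratio converges under the null sequence to $N(-\|g\|^2/2,\|g\|^2)$. The Neyman–Pearson lemma gives the bound.

(ii) For any influence function, Theorem 9 shows that (12) has the stated level. It also shows that the limiting power is at least

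$$
\Phi\left(\frac{d-\varepsilon(\gamma_++\gamma_-)(\eta_0)}{\sigma(\eta_0)}-z_{\alpha_0}\right).
$$

It is therefore enough to find $\psi$ with

$$
d-\varepsilon(\gamma_++\gamma_-)>(1-\delta)\Delta\sigma\qquad\text{on }K_0. \tag{13}
$$

Fix $\eta_0\in K_0$, and let $g$ be the element of least norm in the closure of $\mathcal D_{\eta_0}$. Then $Eg=0$, and $E[gg']\ge\Delta^2$ for every $g'\in\mathcal D_{\eta_0}$.

Varying $\nu$ over its hyperplane gives $E[g\dot\ell^T]=\lambda\dot\kappa$ for some scalar $\lambda$. Varying $p_0$ and $p_1$ then gives

$$
\lambda d-\varepsilon(\operatorname{ess\,sup}g-\operatorname{ess\,inf}g)\ge\Delta^2.
$$

The second term on the left is absent when $\varepsilon=0$. In particular $\lambda>0$. The function $\psi^*=g/\lambda$ satisfies the moment conditions of Definition 5 at $\eta_0$, and

$$
d-\varepsilon(\operatorname{ess\,sup}\psi^*-\operatorname{ess\,inf}\psi^*)\ge\Delta\|\psi^*\|.
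$$

Approximate $\psi^*$ in $L^2$ by a bounded continuous function $\psi'$ with values between its essential bounds. With $\chi$ from (9), define

$$
\psi(\cdot\,;\eta)=\psi'-E_\eta\psi'+\left(\dot\kappa-E_\eta[\psi'\dot\ell^T]\right)\chi.
$$

This is an influence function on $K$. The coefficient of $\chi$ is continuous in $\eta$, and at $\eta_0$ it is as small as we wish. We can therefore choose continuous bounds $\gamma_\pm$ for which (13) holds at $\eta_0$.

The function $\Delta$ is upper semicontinuous. Indeed, renormalizing $\nu$, $p_0$ and $p_1$ extends any element of $\mathcal D_{\eta_0}$ to elements of $\mathcal D_\eta$ with continuously varying norm. Hence (13) holds on a neighborhood of $\eta_0$.

Cover $K_0$ by finitely many such neighborhoods. Combine the corresponding $\psi$ and $\gamma_\pm$ by a continuous partition of unity in $\eta$. The conditions of Definition 5 are affine and $\sigma$ is convex in $\psi$, so the combination is an influence function satisfying (13). ∎

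### 5.2 Necessity of the Condition on the Dimension

The condition $k=o(n)$ cannot be removed from Theorem 13(ii), even when there are no outliers.

**Theorem 14.** *Take the normal linear model with known variance one, $q=1$, $\kappa=\theta$ and $\varepsilon=0$. Let $\eta_0=(0,0,1,1)$ be interior to $K$, so that $\Delta(\eta_0)=d$. If $k/n\to c\in(0,1)$, then every sequence of tests with uniform asymptotic level $\alpha_0$ has limiting worst-case power at most*

$$
\Phi(d\sqrt{1-c}-z_{\alpha_0})
$$

*over the alternatives with $\eta=(d/\sqrt n,0,1,1)$.*

**Proof.** Let $X_2\sim N(0,I)$, with first coordinate $V$. Let

$$
X_1=v^TX_2+U,\qquad Y=\theta U+V+\zeta,
$$

where $U$ and $\zeta$ are standard normal and $X_2,U,\zeta$ are independent. The vector $v$ is unrestricted in our model.

For $\theta=d/\sqrt n$, the law of $(Y-V,U)$ is within Hellinger distance $O(1/n)$ of the law of $(\zeta,\theta\zeta+U)$. Up to an error $o(1)$ in total variation for the whole sample, we may therefore give $(X_2,Y)$ the same law under both hypotheses. Conditionally on these variables, the vector of observations of $X_1$ has law

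$$
N_n(\mathbb X_2v+\theta\boldsymbol\zeta,\ I),
$$

where $\mathbb X_2$ is the nuisance design matrix and $\boldsymbol\zeta$ is the vector of the $Y_i-V_i$.

Give $v$ the prior $N(0,\rho_n^2I)$ under both hypotheses. The resulting conditional Gaussian shift has squared length

$$
\theta^2\boldsymbol\zeta^T(I+\rho_n^2\mathbb X_2\mathbb X_2^T)^{-1}\boldsymbol\zeta.
$$

If $\rho_n$ grows fast enough, this equals $(d^2/n)\chi^2_{n-k+1}+o_P(1)$, which tends to $d^2(1-c)$. The Neyman–Pearson lemma completes the proof. ∎

## 6 Significance Tests with Non-Gaussian Nuisance Covariates

Normality of $X_2$ and the condition $\tau>0$ were used to verify (A1)–(A3) and to estimate the bias. For a significance test, the bias can be cancelled by a reflection instead.

Let $q=1$, let $\phi$ be known, and consider $H_0:\theta=0$. The null model consists of all distributions with the following properties, for a fixed constant $L\ge1$.

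- The residual $U=X_1-E[X_1\mid X_2]$ is $N(0,S)$ and independent of $X_2$. The conditional mean is affine, and $S$ lies in a fixed compact interval of $(0,\infty)$.
- The response has density (1), where $\xi$ is an affine function of $X_2$ with $E\xi^2\le L$.
- Every affine function $g$ satisfies $Eg(X_2)^2\le L\,(E|g(X_2)|)^2$.

The law of $X_2$ is otherwise arbitrary and is part of $\omega$. It may be discrete, and $\xi$ may be constant.

Take $w_\omega=(U,\xi)$, $\eta=S$ and $\kappa=0$. Let $\psi(u,\xi,y;S)$ be bounded, continuous and odd in $u$, and let it vanish for $\xi$ outside a fixed compact set. Assume that

$$
E[\psi(U,\xi,Y;S)\,U]=0
$$

for every fixed $\xi$ and $S$, when $U\sim N(0,S)$ and $Y\sim f(\cdot,\xi,\phi)$ are independent.

Put $\gamma=\sup|\psi|$. Let $J$ change the sign of $x_1$, and define

$$
\Lambda_N=\tfrac12\sqrt N\,\{T(Q)-T(JQ)\}.
$$

**Theorem 15.** *In this null model, let $k/N\to0$. For $\varepsilon$-contaminated data,*

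$$
\Big|\Lambda_N-n^{-1/2}\sum_{i=1}^n\psi_\omega(O_i)\Big|\le\varepsilon\gamma+o_P(1). \tag{14}
$$

*The same holds under alternatives whose uncontaminated sample is contiguous to the null sequence.*

*Let $\widehat\sigma^2=Q\psi_{\widehat\omega}^2$, where $\widehat\omega$ attains $T(Q)$. If $H_\omega\psi_\omega^2$ is bounded away from zero, the test $|\Lambda_N|>z_{\alpha_0/2}\widehat\sigma+\varepsilon\gamma$ has asymptotic level at most $\alpha_0$.*

**Proof.** Condition (A1) follows from $E\xi^2\le L$. To verify the other two conditions, fix $\omega$ and $\omega_0$ at distance $t$. Put

$$
D_1=U_\omega-U_{\omega_0},\qquad D_2=\xi_{\omega_0}-\xi_\omega.
$$

Both are affine in $x_2$. Expectations and norms below refer to $\omega_0$. The Paley–Zygmund inequality gives

$$
P\left\{|D_j|\ge\frac{\|D_j\|_2}{2\sqrt L}\right\}\ge\frac1{4L}. \tag{15}
$$

Under $H_\omega$, the event $\{U_\omega\le0,D_1\ge0\}$ has half the probability of $\{D_1\ge0\}$. Comparing with $H_{\omega_0}$ gives

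$$
E\left[\left\{\tfrac12-\Phi(-D_1/\sqrt{S_0})\right\}1_{\{D_1\ge0\}}\right]\le3t/2.
$$

Together with the same argument for $-D_1$, this yields $E\min(1,|D_1|)\le Ct$. By (15), $\|D_1\|_2\le Ct$ for small $t$. Comparing the two probabilities of $\{U_\omega\le1\}$ then gives $|S-S_0|\le Ct$.

Choose $y_0$ so that $F(\xi)=P(Y\le y_0\mid\xi)$ lies strictly between zero and one. By (1), $F$ is monotone with a continuous nonvanishing derivative. In particular, $F(\xi_\omega)$ is a mixture of indicators of half-spaces. Its integrals over $\{D_2\ge0\}$ under the two design laws therefore differ by at most $t$.

Comparing the probabilities of $\{Y\le y_0,D_2\ge0\}$, and likewise for $D_2\le0$, we obtain

$$
E|F(\xi_{\omega_0})-F(\xi_\omega)|\le4t.
$$

By Chebyshev's inequality, $|\xi_{\omega_0}|\le\sqrt8L$ outside an event of probability at most $1/(8L)$. On that range, the difference of the two values of $F$ is at least $c\min(1,|D_2|)$. Now (15) gives $\|D_2\|_2\le Ct$ for small $t$. This proves (A2).

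Given $X_2$, the expectation of $\psi_\omega$ is

$$
\Pi(D_1,D_2,S_0)=E\,\psi(U'+D_1,\xi_\omega,Y';S),
$$

where $U'\sim N(0,S_0)$ and $Y'\sim f(\cdot,\xi_\omega+D_2,\phi)$ are independent. By oddness, $\Pi$ vanishes whenever $D_1=0$. Its derivative in $D_1$ vanishes at $(0,0,S)$, by the condition $E[\psi U]=0$.

Furthermore, $\Pi$ is zero unless $\xi_\omega$ lies in a fixed compact set. It is bounded, and it has bounded second derivatives for $|D_2|\le1$. Hence

$$
|\Pi|\le C\{D_1^2+D_2^2+(S-S_0)^2\},
$$

and (A3) follows.

The functional $T$ is unchanged when an affine function of $x_2$ is added to $x_1$. Thus $b_n(\omega)$ does not depend on $E[X_1\mid X_2]$. The reflection $J$ changes only this part of $\omega$, and it reverses the sign of $\psi_\omega$. Theorem 3 gives

$$
T(H_n)=b_n+H_n\psi_\omega+o_P(n^{-1/2}),\qquad
T(JH_n)=b_n-H_n\psi_\omega+o_P(n^{-1/2}).
$$

Subtracting, and applying Theorem 4 to both $Q$ and $JQ$, proves (14). The remainder is bounded by a function of the uncontaminated sample, so contiguity preserves the conclusion.

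Finally, (5) and the law of large numbers give $\widehat\sigma^2-H_\omega\psi_\omega^2\to0$ in probability. The central limit theorem yields the level. ∎

## 7 Application: Poisson Regression Model under Random Design

For Poisson regression, $f(y,\xi)=\exp(y\xi-e^\xi)/y!$. For $\alpha>0$, define

$$
\varrho_\alpha(y,\xi)=(y-e^\xi)f^\alpha(y,\xi)-\sum_{j\ge0}(j-e^\xi)f^{1+\alpha}(j,\xi).
$$

Up to a nonsingular matrix, the influence function of the minimum density power divergence estimator is $\varrho_\alpha(y,\xi)(1,x^T)^T$. Basu et al. (2018) describe it as bounded. With two or more covariates, however, it grows linearly along lines on which $\xi$ is constant. Some downweighting of the covariates is therefore needed.

Let $\lambda(u,v)\ge0$ be continuous, compactly supported and positive near the origin. With $\widetilde x=(1,u^T,v)^T$, put

$$
J_{\alpha,\lambda}=E_\eta\left[\lambda(U,V)\,\varrho_\alpha(Y,\xi)\,(Y-e^\xi)\,\widetilde X\widetilde X^T\right].
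$$

Let $\boldsymbol\psi$ be the block corresponding to $u$ in

$$
\lambda(u,v)\,\varrho_\alpha(y,\xi)\,J_{\alpha,\lambda}^{-1}\widetilde x.
$$

This function is bounded and continuous. It is conditionally centered, and hence orthogonal to the scores of the design. The normalization by $J_{\alpha,\lambda}$ makes it an influence function for $\theta$.

As $\lambda$ increases to one, dominated convergence shows that its covariance tends to the $\theta$-block of the sandwich matrix in Basu et al. (2018). In the setting of Section 3, Corollary 12 therefore reproduces their contiguous power as closely as desired. It does so with $k=o(n)$ covariates and any $o(\sqrt n)$ outliers. Under $\varepsilon$-contamination it controls the level, and Theorem 13 gives the best power available for one-sided hypotheses.

For Section 6 one may take

$$
\psi=\lambda(\xi)\tanh(u/\sqrt S)\,\varrho_\alpha(y,\xi),
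$$

with $\lambda$ continuous and compactly supported. The condition $E[\psi U]=0$ holds because $\varrho_\alpha$ is conditionally centered.

## 8 Conclusion and discussions

Under the Gaussian design and the conditions of Section 3, $o(n)$ nuisance covariates cost nothing to first order. The variance, the bound on the effect of outliers, and the maximin power of one-sided tests are those of a model with $q+1$ covariates. The outliers may have arbitrary leverage and may be chosen after the sample has been seen. Theorem 14 shows that this range of dimensions cannot be enlarged in general.

The results have four limitations. First, the functional (4) involves a nonconvex optimization, and we give no efficient algorithm or numerical study. Second, general composite hypotheses require a Gaussian design and $\tau$ bounded away from zero. Section 6 relaxes these requirements only for the significance of one covariate. Third, optimality is proved for a single one-sided restriction, and no such claim is made for $r>1$. Fourth, the theory concerns small contamination proportions and compact sets $K$, so it does not determine a breakdown point.

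The arguments of Section 2 use only (A1)–(A3). For any other design satisfying these conditions, the remaining task is to estimate the single deterministic quantity $b_n(\omega)$.

## References

Awasthi, P., Das, A., Kong, W. and Sen, R. (2022). Trimmed maximum likelihood estimation for robust learning in generalized linear models. arXiv:2206.04777.

Baraud, Y. and Chen, J. (2020). Robust estimation of a regression function in exponential families. arXiv:2011.01657.

Basu, A., Ghosh, A., Mandal, A., Martin, N. and Pardo, L. (2018). Robust Wald-type tests in GLM with random design based on minimum density power divergence estimators. arXiv:1804.00160.

Boucheron, S., Lugosi, G. and Massart, P. (2013). *Concentration Inequalities*. Oxford University Press.

Cantoni, E. and Ronchetti, E. (2001). Robust inference for generalized linear models. *J. Amer. Statist. Assoc.* 96, 1022–1030.

Chen, X., Liu, L. and Mukherjee, R. (2024). Method-of-moments inference for GLMs and doubly robust functionals under proportional asymptotics. arXiv:2408.06103.

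del Barrio, E. and Loubes, J.-M. (2019). Central limit theorems for empirical transportation cost in general dimension. *Ann. Probab.* 47, 926–951.

Donoho, D. L. and Liu, R. C. (1988). The "automatic" robustness of minimum distance functionals. *Ann. Statist.* 16, 552–586.

Gao, C. (2020). Robust regression via multivariate regression depth. *Bernoulli* 26, 1139–1170.

Gouriéroux, C., Monfort, A. and Renault, E. (1993). Indirect inference. *J. Appl. Econometrics* 8, S85–S118.

Hampel, F. R., Ronchetti, E. M., Rousseeuw, P. J. and Stahel, W. A. (1986). *Robust Statistics: The Approach Based on Influence Functions*. Wiley.

Heritier, S. and Ronchetti, E. (1994). Robust bounded-influence tests in general parametric models. *J. Amer. Statist. Assoc.* 89, 897–904.

Huber, P. J. (1973). Robust regression: asymptotics, conjectures and Monte Carlo. *Ann. Statist.* 1, 799–821.

Koltchinskii, V., Löffler, M. and Nickl, R. (2020). Efficient estimation of linear functionals of principal components. *Ann. Statist.* 48, 464–490.

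Kuk, A. Y. C. (1995). Asymptotically unbiased estimation in generalized linear models with random effects. *J. Roy. Statist. Soc. B* 57, 395–407.

Künsch, H. R., Stefanski, L. A. and Carroll, R. J. (1989). Conditionally unbiased bounded-influence estimation in general regression models, with applications to generalized linear models. *J. Amer. Statist. Assoc.* 84, 460–466.

Lasry, J.-M. and Lions, P.-L. (1986). A remark on regularization in Hilbert spaces. *Israel J. Math.* 55, 257–266.

Lei, L., Bickel, P. J. and El Karoui, N. (2018). Asymptotics for high dimensional regression M-estimates: fixed design results. *Probab. Theory Related Fields* 172, 983–1079.

Portnoy, S. (1985). Asymptotic behavior of M estimators of $p$ regression parameters when $p^2/n$ is large, II. *Ann. Statist.* 13, 1403–1417.

Rieder, H. (1978). A robust asymptotic testing model. *Ann. Statist.* 6, 1080–1094.

Rieder, H. (1994). *Robust Asymptotic Statistics*. Springer.

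Shah, R. D. and Bühlmann, P. (2019). Double-estimation-friendly inference for high-dimensional misspecified models. arXiv:1909.10828.

Sur, P. and Candès, E. J. (2019). A modern maximum-likelihood theory for high-dimensional logistic regression. *Proc. Natl. Acad. Sci. USA* 116, 14516–14525.

van der Vaart, A. W. (1998). *Asymptotic Statistics*. Cambridge University Press.

van der Vaart, A. W. and Wellner, J. A. (1996). *Weak Convergence and Empirical Processes*. Springer.

Wang, P. C. C. (1981). Robust asymptotic tests of statistical hypotheses involving nuisance parameters. *Ann. Statist.* 9, 1096–1106.

Xie, D., Gao, C. and Lafferty, J. (2025). Confidence intervals for linear models with arbitrary noise contamination. arXiv:2511.07605.
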